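\documentclass{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{remark}[theorem]{Remark}

\title{A quasi-polynomial approximation scheme for Weighted Total Least Squares problems with comparable covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a Weighted Total Least Squares problem each row of an $m\times n$ system $Ax\approx b$ has its own error covariance, and local methods can miss the minimum of the backward error. Suppose that $(A\mid b)$ has full column rank and that the covariances are within a fixed factor of each other. We show that a randomized variant of the power method attains the global minimum, up to any fixed relative error, in $m\,n^{O(\log n)}$ arithmetic operations. Under the randomized Exponential Time Hypothesis, for small fixed errors no algorithm runs in time $n^{O((\log n)^{1-\zeta})}$ with $\zeta>0$, even if $m=O(n)$ and the covariances are diagonal. The cost of the method becomes polynomial when no small fraction of the rows dominates the data.
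\end{abstract}

\section{Introduction}

The Weighted Total Least Squares (WTLS) problem arises when the equations
$$
 Ax\approx b,\qquad A\in\R^{m\times n},\qquad b\in\R^m\qquad(m>n),
$$
come from independent observations whose entries are measured with different accuracies. We put $N=n+1$ and $C=(A\mid b)$, and denote the rows of $C$ by $c_i^T$. The following formulation is standard \cite{EWTLS,Overview}.

\begin{definition}[WTLS problem]
Given nonzero positive semidefinite matrices $V_1,\ldots,V_m$ of order $N$, the WTLS problem is
\begin{equation}\label{WTLS}
 \eta_*^2=\inf_{x,\,g_1,\ldots,g_m}\ \sum_{i=1}^m\|g_i\|^2
 \quad\text{subject to}\quad
 (c_i+V_i^{1/2}g_i)^T\begin{pmatrix}x\\-1\end{pmatrix}=0\ \text{ for all } i .
\end{equation}
The problem is called \emph{element-wise} if every $V_i$ is diagonal.
\end{definition}

Here $V_i$ is the error covariance of the $i$-th row, and \eqref{WTLS} is maximum likelihood estimation under Gaussian errors. Unsubscripted norms are $2$-norms, logarithms are natural, and $\preceq$ is the semidefinite order. The corrections $g_i$ are eliminated by a well known formula.

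\begin{lemma}
Let $y=(x^T,-1)^T$ and suppose that $y^TV_iy>0$ for all $i$. The least value of $\sum_i\|g_i\|^2$ in \eqref{WTLS} for this $x$ is
\begin{equation}\label{eta}
 \eta(y)^2=\sum_{i=1}^m\frac{(c_i^Ty)^2}{y^TV_iy}.
\end{equation}
\end{lemma}

\begin{proof}
The $i$-th constraint reads $(V_i^{1/2}y)^Tg_i=-c_i^Ty$. Its minimum norm solution has norm $|c_i^Ty|/\|V_i^{1/2}y\|$.
\end{proof}

When all $V_i$ coincide, the weighted backward error $\eta$ is minimized by a singular value decomposition \cite{GVL,VHV}. For $V_i=I$, Fasino and Fazzi \cite{FF} proved that the Gauss--Newton method with a suitable step length converges to the global minimum of any well posed problem. Their explanation is geometric: the normalized residual moves on an ellipsoid, where the iteration becomes the power method for $(CC^T)^+$.

Much less is known when the $V_i$ differ. The usual solvers are local \cite{EWTLS,Overview}. Global minima can be obtained from polynomial systems \cite{DBDM}, at a cost exponential in the dimension, and a semidefinite relaxation is exact when the noise is small enough \cite{Cifuentes}. Element-wise WTLS is a weighted low-rank approximation problem, and that class is NP-hard \cite{GG}. The approximation schemes in \cite{RSW} are exponential in the target rank, which here is $n$, while the method in \cite{WY} relaxes the rank constraint. We know of no earlier subexponential algorithm that approximates \eqref{WTLS} to arbitrary relative accuracy for general data, even when all variances lie between $1$ and $2$.

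We assume that $C$ has full column rank and that the covariances are \emph{comparable}:
\begin{equation}\label{kappa}
 V_i\preceq\kappa V_j\qquad\text{for all } i,j .
\end{equation}
In the element-wise case this says that the variances in each column are within a factor $\kappa$ of each other. Error-free columns are allowed. Rows may be rescaled beforehand, since replacing $(c_i,V_i)$ by $(sc_i,s^2V_i)$ does not change $\eta$. Under these assumptions the denominators in \eqref{eta} vanish together, and we then set $\eta(y)=\infty$. By homogeneity and continuity, $\eta_*=\min_{y\ne0}\eta(y)$.

Our goal is to find $x$ such that
\begin{equation}\label{goal}
 \eta(y)^2\le(1+\eps)\,\eta_*^2,\qquad y=(x^T,-1)^T .
\end{equation}
The next two theorems show that, for fixed $\kappa$ and small fixed $\eps$, this task has quasi-polynomial complexity. Operation counts refer to exact arithmetic with access to Gaussian random numbers, and a spectral decomposition of order $N$ is charged $O(N^3)$ operations.

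\begin{theorem}\label{thm:main}
Let $C$ have full column rank, let \eqref{kappa} hold, and let $0<\eps\le1/2$. There is a randomized algorithm that achieves \eqref{goal} with probability at least $3/4$ in
$$
 m\,N^{O(\kappa^2\eps^{-2}\log(\kappa N/\eps))}
$$
arithmetic operations.
\end{theorem}

No singular value gap, bound on the noise, or low-rank structure of the weights is required. For the converse we use the randomized Exponential Time Hypothesis (ETH): satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in randomized time $2^{o(\nu)}$ \cite{IPZ}.

\begin{theorem}\label{thm:lower}
Assume the randomized ETH. For every $\kappa>1$ there is $\eps>0$ such that, for any $\zeta>0$, no algorithm achieves \eqref{goal} with probability $3/4$ in time $N^{O((\log N)^{1-\zeta})}$. This holds already for element-wise problems with $C$ of full column rank, $m\le2N$, $I\preceq V_i\preceq\kappa I$, and rational data of $O(\log N)$ bits per entry.
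\end{theorem}

The closest algorithmic results come from quantum information. Brand\~ao, Christandl and Yard \cite{BCY}, and Brand\~ao and Harrow \cite{BH}, approximate in quasi-polynomial time the maximum of $\sum_i(u^*X_iu)(w^*Y_iw)$ over unit vectors, where $X_i\succeq0$, $\sum_iX_i\preceq I$ and $0\preceq Y_i\preceq I$. In that problem $uu^*$ and $ww^*$ can be replaced by convex combinations at no loss. This fails for \eqref{eta}, where one vector enters both forms, and does so nonlinearly.

Our iteration uses matrix exponential updates and their usual potential \cite{TRW,AK}, as in the online learning of quantum states \cite{ACHKN}. Its new ingredient is a move that shrinks the second eigenvalue of the iterate at the price of a constant number of random bits per step. Driving a matrix toward rank one is also the aim of the reweighting method in \cite{BKS}, and penalizing the second eigenvector is a known heuristic \cite{ZB}. Theorem~\ref{thm:lower} is a reduction from a theorem of Natarajan and Zhang \cite{NZ}.

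Section~2 describes the algorithm, proves Theorem~\ref{thm:main}, and identifies data for which the cost is polynomial. Section~3 treats several right-hand sides and correlated rows. Lower bounds are in Section~4 and closing comments in Section~5. Because the basic iteration is used twice, its analysis is carried out in general form in Appendix~\ref{app}.

\section{Solving WTLS problems by a randomized power iteration}

\subsection{Geometric properties}

Let $C=QR$ be a thin QR factorization. Denote the rows of $Q$ by $q_i^T$, and by $Q_S$ the submatrix with rows in $S$. Put
\begin{equation}\label{B}
 B_i=\beta^{-1}R^{-T}V_iR^{-1},\qquad \beta=\max_i\|R^{-T}V_iR^{-1}\| .
\end{equation}
Then $0\preceq B_i\preceq I$, and in the variable $z=Ry$ we have
$$
 \beta\,\eta(y)^2=F(z):=\sum_{i=1}^m\frac{(q_i^Tz)^2}{z^TB_iz},\qquad \sum_{i=1}^mq_iq_i^T=I .
$$
If $V_i=I$ then $QB_iQ^T=(CC^T)^+/\beta$, which defines the ellipsoid of \cite{FF} up to scale. In the weighted problem each observation has its own ellipsoid. The next lemma shows that these coordinates remove any dependence on the conditioning of $C$.

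\begin{lemma}\label{lem:geom}
The function $F$ attains its minimum $F_*$ at a unit vector $z_*$, and
$$
 1\le F_*\le\kappa,\qquad z_*^TB_iz_*\ge\kappa^{-2}\quad\text{for all } i .
$$
Moreover, if $F(z)$ is finite then, for every set $S$ of rows,
\begin{equation}\label{self}
 \sum_{i\in S}\frac{(q_i^Tz)^2}{z^TB_iz}\le\kappa\|Q_S\|^2F(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $h(z)=\max_jz^TB_jz$. By \eqref{kappa}, $h(z)/\kappa\le z^TB_iz\le h(z)$ for all $i$. Hence
$$
 \|z\|^2/h(z)\le F(z)\le\kappa\|z\|^2/h(z).
$$
On the unit sphere, $F$ is continuous where $h>0$ and tends to infinity as $h\to0$, so the minimum exists. The maximum of $h$ on the sphere is $1$, which gives $1\le F_*\le\kappa$. Therefore $h(z_*)\ge1/F_*\ge1/\kappa$ and $z_*^TB_iz_*\ge\kappa^{-2}$. Finally, the sum in \eqref{self} is at most $\kappa\|Q_S\|^2\|z\|^2/h(z)$.
\end{proof}

\subsection{A basic iteration}

For a single matrix $B$, the normalized powers of $e^{B}$ converge to the dominant eigenspace. With many matrices at hand, we exponentiate a random sum of them instead. The iterate is a \emph{density matrix} $\rho$, that is, a positive semidefinite matrix of trace one, and it stands in for $z_*z_*^T$.

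The iteration takes the following input:
\begin{itemize}
\item matrices $B_1,\ldots,B_p$ of order $D\ge2$, with $0\preceq B_i\preceq I$;
\item a probability distribution $\pi$ on $\{1,\ldots,p\}$;
\item a measurable map $M$ on density matrices, with $0\preceq M(\rho)\preceq I$;
\item parameters $\alpha,\tau,\gamma\in(0,1]$.
\end{itemize}
We set
\begin{equation}\label{par}
 \delta=\frac{\alpha^2\tau}{24\log(16/\gamma)},\qquad
 T=\Big\lceil\frac{16\log D}{\delta}\Big\rceil,\qquad \Lambda=\frac{51}{\delta}.
\end{equation}
For $\rho=\sum_j\lambda_jv_jv_j^T$, with orthonormal $v_j$ and $\lambda_1\ge\lambda_2\ge\cdots>0$, we define four unit vectors:
\begin{equation}\label{four}
 v_1,\qquad v_2,\qquad
 u_\pm=\frac{\sqrt{\lambda_2}\,v_1\pm\sqrt{\lambda_1}\,v_2}{\sqrt{\lambda_1+\lambda_2}} .
\end{equation}

\medskip\noindent
\fbox{\begin{tabular}{l}
{\bf Basic iteration}\\[1mm]
Set $H:=0$\\
{\tt for} $k=0,1,\ldots,T$\\
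\quad Compute $\rho_k:=e^H/\tr e^H=\sum_j\lambda_jv_jv_j^T$\\
\quad Draw independent standard normal $\xi_2,\ldots,\xi_D$\\
\quad Output $z_k:=\sqrt{\lambda_1}\,v_1+\sum_{j\ge2}\xi_j\sqrt{\lambda_j}\,v_j$\\
\quad Draw a uniform sign $s$ and make one of three equally likely moves:\\
\qquad (a) draw $i$ from $\pi$ and set $H:=H+s\alpha B_i/2$\\
\qquad (b) set $H:=H+s\alpha M(\rho_k)/2$\\
\qquad (c) draw $u$ uniformly from \eqref{four} and set $H:=H+s\,uu^T/4$\\
{\tt end}
\end{tabular}}
\medskip

We say that a vector $z$ \emph{agrees with $\rho$ on $B$} if
\begin{equation}\label{agree}
 |z^TBz-\tr(B\rho)|\le\alpha\max\{\tr(B\rho),\tau\}.
\end{equation}
Moves (a) and (b) can bring $\rho$ into agreement with an unknown vector. Move (c) is needed because a general density matrix need not agree with any vector on many matrices at once. The following result is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:iter}
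Fix a unit vector $z_*\in\R^D$. With probability at least $\frac12D^{-\Lambda}$ there are an index $k\le T$ and a set $S$ with $\pi(S)\le\gamma$ such that both $z_*$ and $z_k$ agree with $\rho_k$ on $M(\rho_k)$ and on every $B_i$ with $i\notin S$.
\end{theorem}

The vector $z_k$ need not be close to $z_*$. It only reproduces the values that $z_*$ gives to the relevant quadratic forms.

\subsection{The algorithm for WTLS problems}

We use the matrices \eqref{B}, with $p=m$, $D=N$ and
\begin{equation}\label{M}
 \alpha=\frac{\eps}{10},\qquad\tau=\kappa^{-2},\qquad
 M(\rho)=\tau\sum_{i=1}^m\frac{q_iq_i^T}{\max\{\tr(B_i\rho),\tau\}} .
\end{equation}
Thus $M(\rho)$ is the normal matrix of a reweighted least squares problem, and $\tau I\preceq M(\rho)\preceq I$. We call the pair $(\pi,\gamma)$ \emph{admissible} if
\begin{equation}\label{adm}
 \pi(S)\le\gamma\quad\Longrightarrow\quad\|Q_S\|^2\le\alpha\tau .
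\end{equation}

\medskip\noindent
\fbox{\begin{tabular}{ll}
\multicolumn{2}{l}{\bf Algorithm RP-WTLS}\\
{\bf Input:} & $C$, $V_1,\ldots,V_m$, $\kappa$, $\eps$; an admissible pair $(\pi,\gamma)$\\
{\bf Output:} & $x$, approximate solution of \eqref{WTLS}\\[1mm]
\multicolumn{2}{l}{Compute $C=QR$ and the matrices \eqref{B}}\\
\multicolumn{2}{l}{Run the basic iteration with \eqref{M}, independently $\lceil4N^{\Lambda}\rceil$ times}\\
\multicolumn{2}{l}{Among all its outputs, select $z$ with the least $F(z)$}\\
\multicolumn{2}{l}{Set $y:=R^{-1}z$ and $x:=-(y_1,\ldots,y_n)^T/y_N$}
\end{tabular}}
\medskip

Each output $z_k$ has a density on an affine hyperplane that misses the origin. A nonzero homogeneous polynomial cannot vanish identically on such a hyperplane. Hence $y_N\ne0$ almost surely.

\begin{theorem}\label{thm:alg}
Under the hypotheses of Theorem~\ref{thm:main}, and for any admissible pair, Algorithm RP-WTLS achieves \eqref{goal} with probability at least $3/4$. It performs $m\,N^{O(\kappa^2\eps^{-2}\log(16/\gamma))}$ arithmetic operations.
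\end{theorem}

\begin{proof}
Take $z_*$ from Lemma~\ref{lem:geom}. The event in Theorem~\ref{thm:iter} occurs in some run with probability at least $1-e^{-2}>3/4$. Let $z=z_k$, $\rho=\rho_k$ and $S$ be as in that event. Write $M=M(\rho)$, $t_i=\tr(B_i\rho)$ and $\hat t_i=\max\{t_i,\tau\}$.

Let $i\notin S$. We first note that $t_i\ge(1-\alpha)\hat t_i$. This is trivial if $t_i\ge\tau$, and otherwise $t_i\ge z_*^TB_iz_*-\alpha\tau\ge(1-\alpha)\tau$. Agreement now yields
\begin{equation}\label{den}
 z^TB_iz\ge(1-2\alpha)\hat t_i,\qquad z_*^TB_iz_*\le(1+\alpha)\hat t_i\qquad(i\notin S).
\end{equation}
By \eqref{adm}, $S$ does not contain all rows, so $F(z)$ is finite. Also $\kappa\|Q_S\|^2\le\alpha$, so \eqref{self} and \eqref{den} give
$$
 (1-\alpha)F(z)\le\sum_{i\notin S}\frac{(q_i^Tz)^2}{z^TB_iz}\le\frac{z^TMz}{(1-2\alpha)\tau}.
$$
Since $\tr(M\rho)\ge\tau$, agreement on $M$ implies
$$
 z^TMz\le\frac{1+\alpha}{1-\alpha}\,z_*^TMz_* .
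$$
Splitting the next sum according to $S$, and using \eqref{den}, \eqref{adm} and $F_*\ge1$, we get
$$
 \frac{z_*^TMz_*}{\tau}=\sum_{i=1}^m\frac{(q_i^Tz_*)^2}{\hat t_i}
 \le(1+\alpha)F_*+\frac{\|Q_S\|^2}{\tau}\le(1+2\alpha)F_* .
$$
Altogether,
$$
 \frac{F(z)}{F_*}\le\frac{(1+\alpha)(1+2\alpha)}{(1-\alpha)^2(1-2\alpha)}\le1+10\alpha=1+\eps .
$$
The last inequality holds on $[0,1/20]$ because the fraction is convex in $\alpha$, equals $1$ at $\alpha=0$, and is less than $3/2$ at $\alpha=1/20$.

The matrices \eqref{B} cost $O(mN^3)$ operations, and each step of the iteration costs $O(mN^2)$. The operation count follows from \eqref{par}.
\end{proof}

{\em Proof of Theorem~\ref{thm:main}}.
Choose $\pi_i=\|q_i\|^2/N$ and $\gamma=\alpha\tau/N$. Then $\|Q_S\|^2\le\|Q_S\|_\F^2=N\pi(S)$, so the pair is admissible and Theorem~\ref{thm:alg} applies. \hfill$\square$

\begin{remark}\rm
Arbitrary covariances can be handled in a backward sense. After rescaling the rows, the matrices $V_i+\theta\|V_i\|I$ satisfy \eqref{kappa} with $\kappa=1+1/\theta$. Enlarging the covariances cannot increase $\eta_*$. Hence the algorithm finds $x$ whose cost for the enlarged covariances is at most $1+\eps$ times the optimum for the original ones.
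\end{remark}

\subsection{Reducing the computational cost}

The logarithm of $N$ in the exponent comes only from $\gamma$. With $\pi$ uniform, \eqref{adm} says that deleting any fraction $\gamma$ of the rows changes $\|Cy\|^2$ by a relative amount at most $\alpha\tau$, for every $y$. If this holds with a constant $\gamma$, the algorithm is a polynomial-time approximation scheme for fixed $\kappa$. Here are two such cases.

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Suppose that $\frac1m\sum_i(c_i^Ty)^4\le K\big(\frac1m\sum_i(c_i^Ty)^2\big)^2$ for all $y$. Then $m\,N^{O(\kappa^2\eps^{-2}\log(K\kappa/\eps))}$ operations suffice.
\item Suppose that the rows $c_i$ are independent centered Gaussian vectors with covariances $\Omega\preceq\Omega_i\preceq\kappa\Omega$, where $\Omega\succ0$. Let $m\ge K_0\kappa^3N/\eps$, for a suitable absolute constant $K_0$. Then, with probability at least $1-4e^{-N}$ over the data, $m\,N^{O(\kappa^2\eps^{-2}\log(\kappa/\eps))}$ operations suffice.
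\end{enumerate}
\end{corollary}

\begin{proof}
Let $\pi$ be uniform, and note that $\|Q_S\|=\max_{y\neq0}\|C_Sy\|/\|Cy\|$. In the first case the Cauchy--Schwarz inequality gives $\|Q_S\|^2\le\sqrt{K\pi(S)}$, so $\gamma=(\alpha\tau)^2/K$ is admissible.

In the second case we may assume $\Omega=I$. Bernstein's inequality on a net of the sphere \cite[\S4.6]{Vershynin} shows that, for fixed $S$ and $s>0$,
$$
 \Big\|\sum_{i\in S}(c_ic_i^T-\Omega_i)\Big\|=O\big(\kappa\sqrt{|S|(N+s)}+\kappa(N+s)\big)
$$
with probability at least $1-2e^{-s}$. Taking all rows and $s=N$ gives $C^TC\succeq\frac m2I$. There are at most $(e/\gamma)^{\gamma m}$ sets with $|S|\le\gamma m$. A union bound with $s=N+\gamma m\log(e/\gamma)$ gives, for all of them,
$$
 \|Q_S\|^2=O\big(\kappa N/m+\kappa\gamma\log(e/\gamma)\big).
$$
Hence a small absolute multiple of $\eps^2\kappa^{-6}$ is an admissible $\gamma$.
\end{proof}

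Neither case assumes that the data follow a linear model.

\section{An extended variant}

We now allow $d$ right-hand sides and correlations between rows. Let $C\in\R^{m\times N}$ have full column rank, where $N=n+d$. For a correction $E$ of $C$, let $e\in\R^{mN}$ be the vector of its stacked rows. The covariance $\mathcal V$ of $e$ has $m\times m$ blocks of order $N$. For $Y\in\R^{N\times d}$ of rank $d$,
$$
 \eta(Y)^2:=\min\{e^T\mathcal V^{-1}e:(C+E)Y=0\}=r(Y)^T\Gamma(Y)^{-1}r(Y),
$$
where $r(Y)$ consists of the stacked rows of $CY$ and
$$
 \Gamma(Y)=(I_m\otimes Y)^T\mathcal V(I_m\otimes Y).
$$
The value $\eta(Y)$ depends only on the range of $Y$. Its minimum $\eta_*$ is also its infimum over matrices of the form $Y=(X^T,-I)^T$. For diagonal $\mathcal V$ this is weighted approximation of $C$ by a matrix of rank at most $N-d$.

\begin{theorem}
Let $C$ have full column rank and $0<\eps\le1$. Suppose that $\kappa^{-1}I\preceq\mathcal V\preceq I$ and that each block row of $\mathcal V$ has at most $w$ nonzero blocks. With probability at least $3/4$, one can compute $Y=(X^T,-I)^T$ with $\eta(Y)^2\le(1+\eps)\eta_*^2$ in
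$$
 N^{O(w^2d^2\kappa^2(d+\kappa)^2\eps^{-2}\log m)}
$$
arithmetic operations.
\end{theorem}

\begin{proof}
Let $\eta_0^2$ be the sum of the $d$ smallest squared singular values of $C$. If $Y^TY=I$ then $\kappa^{-1}I\preceq\Gamma(Y)\preceq I$, so
$$
 \|CY\|_\F^2\le\eta(Y)^2\le\kappa\|CY\|_\F^2 .
$$
In particular, $\eta_0^2\le\eta_*^2\le\kappa\eta_0^2$. Write $Y=(I+C^TC/\eta_0^2)^{-1/2}Z$ and identify $Z$ with a vector $z\in\R^{Nd}$. Then
\begin{equation}\label{normz}
 \|z\|^2=\|Y\|_\F^2+\|CY\|_\F^2/\eta_0^2 .
\end{equation}
A minimizer with orthonormal columns has $\|z\|^2\le d+\kappa$. After scaling we obtain a minimizer $Y_*$ with $\|z_*\|=1$ and $\Gamma(Y_*)\succeq\mu I$, where $\mu=1/(\kappa(d+\kappa))$.

Let $(j,l)$, with $j\le l$, range over the positions of $\Gamma$ that lie in a $d\times d$ block corresponding to a nonzero block of $\mathcal V$. For each of them put $a=(e_j+e_l)/\|e_j+e_l\|$, with $e_j,e_l$ canonical vectors, and define $B_{jl}$ by $z^TB_{jl}z=a^T\Gamma(Y)a$. By \eqref{normz}, $0\preceq B_{jl}\preceq I$. There are $p\le m^2d^2$ such matrices. Take $\pi$ uniform and
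$$
 \gamma=\frac1{2p},\qquad\tau=1,\qquad\alpha=\frac{\eps\mu}{12wd},\qquad\theta=2wd\alpha .
$$
The matrix $\Gamma(Y)$ is a linear function of $zz^T$. Denote the value of this function at $\rho$ by $\Gamma[\rho]$, and put $\hat\Gamma=\Gamma[\rho]+\theta I$. If $\hat\Gamma\succeq\mu I$, define $M(\rho)$ by
$$
 z^TM(\rho)z=(\mu/\eta_0^2)\,r(Y)^T\hat\Gamma^{-1}r(Y).
$$
Otherwise set $M(\rho)=0$. Again by \eqref{normz}, $0\preceq M(\rho)\preceq I$.

Consider the event in Theorem~\ref{thm:iter}, and let $\rho$, $z$ and $Y$ correspond to the index $k$. The set $S$ is empty, and agreement means an absolute error of at most $\alpha$. Thus $\Gamma(Y)-\Gamma[\rho]$ has diagonal entries bounded by $\alpha$ and off-diagonal entries bounded by $2\alpha$. Each of its rows has at most $wd$ nonzero entries, so its norm is at most $\theta$. The same holds for $Y_*$. Therefore
$$
 \hat\Gamma\succeq\Gamma(Y_*)\succeq\mu I,\qquad
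 \Gamma(Y)\succeq\hat\Gamma-2\theta I\succeq(1-\eps/3)\hat\Gamma .
$$
In particular $Y$ has rank $d$. Agreement on $M(\rho)$ gives
$$
 (1-\eps/3)\,\eta(Y)^2\le\frac{\eta_0^2}{\mu}\,z^TM(\rho)z
 \le\frac{\eta_0^2}{\mu}\big(z_*^TM(\rho)z_*+2\alpha\big)\le(1+\eps/6)\,\eta_*^2 ,
$$
whence $\eta(Y)^2\le(1+\eps)\eta_*^2$.

We run the iteration $\lceil4(Nd)^\Lambda\rceil$ times and keep the best output. As before, the last $d$ rows of $Y$ form a nonsingular matrix almost surely, so $Y$ can be brought to the required form. Each step costs a polynomial in $m$, and $\Lambda=O(\alpha^{-2}\log m)$.
\end{proof}

\section{Lower bounds}

\subsection{The exponent $\log N$}

Natarajan and Zhang \cite[\S3]{NZ} give a protocol for 3SAT with a constant gap, in which two unentangled quantum proofs of $O(\sqrt\nu\,\mathrm{polylog}\,\nu)$ qubits are measured separately and the outcomes are processed classically. Writing out the two measurements gives the following form of their theorem.

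\begin{theorem}[\cite{NZ}]\label{thm:NZ}
There are constants $0\le\omega_0<\omega_1\le1$ with the following property. To every 3-CNF formula with $\nu$ clauses one can associate two families $\{X_a\}$ and $\{X'_{a'}\}$ of Hermitian positive semidefinite matrices, each summing to the identity, and numbers $\Pi_{aa'}\in[0,1]$, such that
$$
 \omega=\max_{\|u\|=\|w\|=1}\sum_{a,a'}\Pi_{aa'}(u^*X_au)(w^*X'_{a'}w)
$$
is at least $\omega_1$ if the formula is satisfiable, and at most $\omega_0$ otherwise. The order and number of the matrices, and the time needed to compute all these data to inverse polynomial accuracy in their size, are $2^{O(\sqrt\nu\,\mathrm{polylog}\,\nu)}$.
\end{theorem}

A common coin that selects the test to be performed does not affect this form. Each side can toss its own coin, with acceptance when the coins differ, and the gap is only halved.

{\em Proof of Theorem~\ref{thm:lower}}.
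We pass to real matrices by separating real and imaginary parts, and pad the two families to equal order and cardinality. Stacking the square roots of the members of each family gives $Q_1,Q_2\in\R^{p\times q}$ with orthonormal columns. Giving each row the label of its block, we have
$$
 \omega=\max_{\|u\|=\|w\|=1}\sum_{i,j=1}^p\Pi_{ij}(Q_1u)_i^2(Q_2w)_j^2 .
$$
Let $\Delta=\omega_1-\omega_0$, and fix a positive rational $\theta\le\min\{\kappa-1,\Delta/32\}$. Put
$$
 C=\begin{pmatrix}Q_1&0\\0&2I-Q_2Q_2^T\end{pmatrix},\qquad m=2p,\qquad N=q+p .
$$
The entry in position $(i,q+j)$, for $1\le i,j\le p$, is given variance $1+\theta\Pi_{ij}$. All other entries have variance $1$.

Let $y=(u^T,w^T)^T$ be a unit vector, with $u\in\R^q$ and $w\in\R^p$. Split $w=w'+w''$ orthogonally, with $w'$ in the range of $Q_2$, and define
$$
 h_i(w)=\sum_j\Pi_{ij}w_j^2\in[0,1],\qquad g(u,w)=\sum_i(Q_1u)_i^2h_i(w).
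$$
The first $p$ denominators in \eqref{eta} are $1+\theta h_i(w)$, and the others are $1$. Moreover $\|Cy\|^2=1+3\|w''\|^2$. Since $0\le(1+t)^{-1}-(1-t)\le t^2$ for $t\ge0$,
$$
 0\le\eta(y)^2-\big(1+3\|w''\|^2-\theta g(u,w)\big)\le\theta^2 .
$$
Next, $h_i(w)-h_i(w')\le\|w''\|\,\|w+w'\|\le2\|w''\|$, so
$$
 g(u,w)\le\omega\|u\|^2\|w'\|^2+2\|w''\|\le\omega/4+2\|w''\| .
$$
The value $g=\omega/4$ is attained with $w''=0$ and $\|u\|^2=\|w\|^2=1/2$. As $3t^2-2\theta t\ge-\theta^2/3$ for all $t$, we conclude that
$$
 |\eta_*^2-(1-\theta\omega/4)|\le\theta^2 .
$$

The singular values of $C$ and all the denominators lie in $[1,2]$. We can therefore round the data to $O(\log N)$ bits, keeping full rank and variances in $[1,1+\theta]$, while changing $\eta_*^2$ by at most $\theta^2$. The upper bound on $\eta_*^2$ for satisfiable formulas is then less than $2$. It lies below the lower bound for unsatisfiable ones by at least $\theta\Delta/4-4\theta^2\ge\theta\Delta/8$. Hence, for $\eps=\theta\Delta/20$, evaluating $\eta$ at a vector satisfying \eqref{goal} decides the formula.

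Since $\log N=O(\sqrt\nu\,\mathrm{polylog}\,\nu)$, a running time $N^{O((\log N)^{1-\zeta})}$ would be $2^{o(\nu)}$. \hfill$\square$

\subsection{The parameters $\eps$ and $\kappa$}

Neither parameter in Theorem~\ref{thm:main} can be left unrestricted.

\begin{proposition}
For element-wise problems, achieving \eqref{goal} is NP-hard in each of the following cases:
\begin{enumerate}
\item $\kappa=2$ and $\eps=1/(3N^2)$;
\item $\kappa\le N^3$ and $\eps$ is a sufficiently small absolute constant.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first case, let $G$ be the adjacency matrix of a graph with $N$ vertices and clique number $k$. Take $C=I$ and give the entry $(i,j)$ variance $1+G_{ij}$. For a unit vector $y$ put $p_i=y_i^2$. The Motzkin--Straus theorem \cite{MS} states that $p^TGp\le1-1/k$. With Jensen's inequality it gives
$$
 \eta(y)^2=\sum_i\frac{p_i}{1+(Gp)_i}\ge\frac1{1+p^TGp}\ge\frac k{2k-1}.
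$$
Equality holds when $p$ is uniform on a maximum clique. The values for consecutive $k$ differ by a factor greater than $1+1/(3N^2)$, so \eqref{goal} determines $k$.

For the second case, take a cubic graph with $k$ vertices, and let $\chi$ be the least number of edges left uncut by a bipartition. It is NP-hard to estimate $\chi$ within $\eps_0k$, for some absolute $\eps_0>0$ \cite{BK}. Let $L$ be a fixed perfect square. For a unit vector $y=(y_0,\ldots,y_k)^T$ put
$$
 f_\mu(y)=L\sum_{j=1}^k\Big(\frac{y_j^2}{y_0^2+\mu}+\frac{y_0^2}{y_j^2+\mu}\Big)
 +\sum_{\text{edges }ij}\frac{(y_i+y_j)^2}{y_0^2+\mu}.
$$
For $\mu=k^{-3}$ this is $\eta(y)^2$ for an element-wise problem with $N=k+1$ and $\kappa=1+k^3$.

To bound the homogeneous function $f_0$, scale $y$ so that $y_0=1$. Let $s_j$ be the sign of $y_j$ and $t_j=\big||y_j|-1\big|$. Then
$$
 y_j^2+y_j^{-2}\ge2+t_j^2,\qquad (y_i+y_j)^2\ge(s_i+s_j)^2-4(t_i+t_j).
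$$
Since $Lt^2-12t\ge-36/L$, and since sign vectors are admissible, we obtain
$$
 2Lk+4\chi-36k/L\le\min f_0\le2Lk+4\chi\le8Lk .
$$
A unit minimizer of $f_\mu$ satisfies $f_\mu(y)\le\min f_0\le8Lk$. For large $k$, the terms $y_j^2/(y_0^2+\mu)$ then force $y_0^2=\Omega(1/k)$. In turn, the terms $y_0^2/(y_j^2+\mu)$ force $y_j^2=\Omega(1/k^2)$. Thus $f_\mu(y)\ge(1-O(1/k))f_0(y)$ at this point. Consequently \eqref{goal} determines $4\chi$ within $36k/L+8\eps Lk+O(L)$. It remains to choose $L$ large and then $\eps$ small.
\end{proof}

\section{Conclusions}

The power method that underlies the Gauss--Newton iteration of \cite{FF} has a counterpart for observations with different covariances. When these are comparable, it yields a global approximation guarantee in $m\,N^{O(\log N)}$ operations, for fixed $\kappa$ and $\eps$. Under the randomized ETH, a nearly logarithmic exponent is unavoidable in the worst case. A constant exponent suffices for data in which no small fraction of the rows dominates.

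The results have some limits. The guarantee concerns the value of the backward error, not the distance from a minimizer. The constants in \eqref{par} are large, so the algorithm as stated establishes a complexity bound rather than a practical solver. The upper bounds count exact arithmetic operations, while the lower bounds concern bit operations, and we have not included a rounding error analysis. The best dependence of the exponent on $\kappa$ and $\eps$ remains open. So does the case of the singular covariances that describe Hankel or Toeplitz structure.

\appendix
\section{An iteration on density matrices}\label{app}

This appendix proves Theorem~\ref{thm:iter}, using only the assumptions made in Section~2.2. Fix the unit vector $z_*$. For a symmetric matrix $H$ write $\rho=e^H/\tr e^H$ and
$$
 \Phi(H)=\log\tr e^H-z_*^THz_* .
$$
Then $\Phi(0)=\log D$. Also $\Phi\ge0$, because $\log\tr e^H\ge\lambda_{\max}(H)$. The first lemma is the standard estimate for matrix exponential updates \cite{TRW,AK}.

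\begin{lemma}\label{lem:descent}
Let $0\preceq B\preceq I$, $t=\tr(B\rho)$ and $t_*=z_*^TBz_*$. Suppose that $|t-t_*|\ge a\hat t$, where $0<a\le1$ and $\hat t\ge t$. Then, for one choice of the sign,
$$
 \Phi\big(H\pm\tfrac a2B\big)\le\Phi(H)-a^2\hat t/4 .
$$
\end{lemma}

\begin{proof}
Let $|\theta|\le1$. By convexity, $e^{\theta B}\preceq I+(e^\theta-1)B$. The Golden--Thompson inequality $\tr e^{H+\theta B}\le\tr(e^He^{\theta B})$, see \cite[\S IX.3]{Bhatia}, then gives
$$
 \Phi(H+\theta B)-\Phi(H)\le(e^\theta-1)t-\theta t_*\le\theta(t-t_*)+\theta^2t .
$$
Take $\theta=\pm a/2$ with the sign of $t_*-t$.
\end{proof}

The second lemma explains move (c). A large second eigenvalue always distinguishes $\rho$ from $z_*z_*^T$, and one of four directions that do not depend on $z_*$ reveals the difference.

\begin{lemma}\label{lem:four}
One of the vectors $u$ in \eqref{four} satisfies
$$
 |u^T\rho u-(u^Tz_*)^2|\ge\tfrac12u^T\rho u\ge\tfrac12\lambda_2 .
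$$
\end{lemma}

\begin{proof}
All four vectors are unit vectors in the span of $v_1$ and $v_2$, so $u^T\rho u\ge\lambda_2$. Let $a_j=v_j^Tz_*/\sqrt{\lambda_j}$ for $j=1,2$. If $|a_j^2-1|\ge1/2$ for some $j$, take $u=v_j$.

Otherwise $a_1^2$ and $a_2^2$ lie in $(1/2,3/2)$, so $(a_1\pm a_2)^2<1$ for one choice of the sign. For that sign,
$$
 u_\pm^T\rho u_\pm=\frac{2\lambda_1\lambda_2}{\lambda_1+\lambda_2},\qquad
 (u_\pm^Tz_*)^2=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}(a_1\pm a_2)^2<\tfrac12u_\pm^T\rho u_\pm .
$$
\end{proof}

Once the second eigenvalue is small, a single vector can replace $\rho$. No bound on $\lambda_1$ is needed, because the coefficient of $v_1$ is not randomized.

\begin{lemma}\label{lem:round}
Let $\lambda_2\le\delta$ and $0\preceq B\preceq I$, and let $z$ be drawn from $\rho$ as in the basic iteration. Then $z$ fails to agree with $\rho$ on $B$ with probability at most $\gamma/8$.
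\end{lemma}

\begin{proof}
Put $t=\tr(B\rho)$, $\hat t=\max\{t,\tau\}$ and $\rho'=\rho-\lambda_1v_1v_1^T$, so that $0\preceq\rho'\preceq\delta I$. We can write $z=\sqrt{\lambda_1}\,v_1+(\rho')^{1/2}\xi$ with $\xi$ standard normal in $\R^D$. Then
$$
 X:=z^TBz-t=\ell^T\xi+\xi^TG\xi-\tr G,
$$
where
$$
 \ell=2\sqrt{\lambda_1}\,(\rho')^{1/2}Bv_1,\qquad G=(\rho')^{1/2}B(\rho')^{1/2}.
$$
Since $B^2\preceq B$, we have $\|\ell\|^2\le4\delta\lambda_1v_1^TBv_1\le4\delta t$. Moreover $0\preceq G\preceq\delta I$ and $\tr G\le t$, so $\|G\|_\F^2\le\delta t$.

Work in an orthonormal eigenbasis of $G$, with eigenvalues $g_j$. For $|s|\le1/(4\delta)$,
\begin{align*}
 \mathbb E\,e^{sX}
 &=\prod_j\frac{e^{-sg_j}}{\sqrt{1-2sg_j}}\exp\Big(\frac{s^2\ell_j^2}{2(1-2sg_j)}\Big)\\
 &\le\exp\big(2s^2\|G\|_\F^2+s^2\|\ell\|^2\big)\le\exp(6s^2\delta\hat t).
\end{align*}
Here we used $-\log(1-w)-w\le w^2$ for $|w|\le1/2$. Markov's inequality with $s=\pm\alpha/(12\delta)$ yields
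$$
 \Pr\{|X|>\alpha\hat t\}\le2\exp\Big(-\frac{\alpha^2\hat t}{24\delta}\Big)\le\frac\gamma8 ,
$$
by \eqref{par} and $\hat t\ge\tau$.
\end{proof}

{\em Proof of Theorem~\ref{thm:iter}}.
Call $H$ \emph{good} if the following three conditions hold:
\begin{itemize}
\item[(a)] the set $S_1$ of indices $i$ such that $z_*$ does not agree with $\rho$ on $B_i$ has $\pi(S_1)\le\gamma/2$;
\item[(b)] $z_*$ agrees with $\rho$ on $M(\rho)$;
\item[(c)] $\lambda_2\le\delta$.
\end{itemize}
If one of these fails, then the move with the same letter can decrease $\Phi$. In cases (a) and (b) we apply Lemma~\ref{lem:descent} with $a=\alpha$ and $\hat t=\max\{t,\tau\}$. In case (c) we apply it with $a=1/2$, $\hat t=t$ and $B=uu^T$, where $u$ is given by Lemma~\ref{lem:four}. The next move thus decreases $\Phi$ by at least $\Delta$, with probability at least $P$, according to this table:
$$
\begin{array}{c|ccc}
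 \text{failing condition}&\text{(a)}&\text{(b)}&\text{(c)}\\\hline
 P&\gamma/12&1/6&1/24\\
 \Delta&\alpha^2\tau/4&\alpha^2\tau/4&\delta/16
\end{array}
$$
By \eqref{par} and $16\log24<51$, in all three cases
\begin{equation}\label{trade}
 \Delta\ge\delta/16,\qquad P\ge e^{-\Lambda\Delta}.
\end{equation}

We claim that if $\Phi(H)<(k+1)\delta/16$, then the iteration started at $H$ meets a good matrix within $k$ moves with probability at least $e^{-\Lambda\Phi(H)}$. The proof is by induction on $k$, and there is nothing to show if $H$ is good. If $H$ is not good, then $k\ge1$, since otherwise some move would make $\Phi$ negative. With probability at least $P$, the next matrix $H'$ satisfies $\Phi(H')\le\Phi(H)-\Delta<k\delta/16$. By the inductive hypothesis and \eqref{trade}, the probability of success is at least
$$
 P\,e^{-\Lambda(\Phi(H)-\Delta)}\ge e^{-\Lambda\Phi(H)} .
$$
This proves the claim. Since $\Phi(0)=\log D\le T\delta/16$, a good matrix occurs at some step $k\le T$ with probability at least $D^{-\Lambda}$.

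Condition on the history up to the first such step. The vector $z_k$ is then drawn with fresh random numbers. Let $S_2$ be the set of indices $i$ such that $z_k$ does not agree with $\rho_k$ on $B_i$. By Lemma~\ref{lem:round} the expectation of $\pi(S_2)$ is at most $\gamma/8$, so $\pi(S_2)>\gamma/2$ has probability at most $1/4$. By the same lemma, agreement on $M(\rho_k)$ fails with probability at most $1/8$. With conditional probability greater than $1/2$ neither failure occurs, and the theorem holds with $S=S_1\cup S_2$. \hfill$\square$

\end{document}
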